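# Normality without Consistency: Dimension-free Uncertainty Quantification for Convex Contextual Decision-making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the central limit theorems and confidence intervals of Wang and Zhang (2025) for weighted sample average approximation (wSAA) extend when the number of decision variables grows with the sample size. We consider convex costs that are $L$-Lipschitz in the Euclidean norm, on a set of bounded radius with a uniformly separated optimum, under standard kernel regression conditions. We show that asymptotic normality and exact asymptotic coverage hold with no restriction on the dimension. The key is a bound on the optimism, the amount by which the wSAA solution beats the true optimum in sample. If the expected cost grows quadratically with modulus $\lambda$, the mean optimism is at most $(1+o(1))L^2/(\lambda N)$ plus a smoothing bias, where $N$ is the effective sample size. For the uniform kernel, we construct problems of polynomial dimension showing that this constant cannot be improved. It is exactly four times the worst-case constant in fixed dimension. In these problems the wSAA solution is unique and its true cost stays bounded away from the optimum, although the interval for the optimal cost remains valid. Without convexity, coverage can tend to zero as soon as the dimension grows faster than $\sqrt N$.

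## 1. Introduction

In contextual stochastic optimization (CSO), a decision-maker observes covariates and then minimizes a conditional expected cost. Weighted sample average approximation (wSAA) replaces the unknown conditional distribution with a weighted sample of past outcomes (Bertsimas and Kallus 2020). Wang and Zhang (2025) proved a central limit theorem (CLT) for the resulting optimal value and derived a confidence interval from it. They also showed that both survive a computational budget, provided the solver runs long enough, and they recommend "over-optimizing" to secure this.

Their theory holds the number of decision variables $d_z$ fixed. The restriction is especially binding in contextual problems, where only the observations near the current context carry appreciable weight. A retailer may have thousands of products to stock and only a few hundred relevant days of history.

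There is good reason to expect the theory to fail in that regime. The CLT is derived from uniform convergence of the wSAA objective, and the variance estimate is justified by consistency of the wSAA solution. Both can fail for high-dimensional convex problems (Shalev-Shwartz et al. 2009, Feldman 2016). A solver that runs longer might then fit more noise and push the reported cost below the truth.

We show that, for convex costs with a uniformly separated optimum, this effect is always of lower order than the standard error. Under quadratic growth and the uniform kernel, we determine its worst-case size exactly.

### 1.1. Main Contributions

Our first contribution is a dimension-free bound on the *optimism* of wSAA, the in-sample cost of the true optimum minus the wSAA optimal value (Theorem 1). The individual costs need only be convex and Lipschitz. Curvature is required of their expectation alone, so piecewise linear costs are allowed. Under quadratic growth, the optimism is of order $1/N$ apart from smoothing bias, and it has exponential tails (Proposition 1).

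Second, we show that the CLT and the unmodified confidence interval of Wang and Zhang remain valid for arbitrary $d_z$, as long as the constants in Assumptions 1–4 stay fixed (Theorem 2). This holds for every solver whose optimization error is $o_{\mathbb P}(N^{-1/2})$, whichever approximate solution it returns.

Third, we construct an example that marks the limit of these improvements (Theorem 3). For the uniform kernel, it approaches the constant in our bound arbitrarily closely, in dimension at most $N^{10}$. Hence unrestricted dimension costs a factor of exactly four in worst-case optimism (Theorem 4). In the same example the unique wSAA solution is inconsistent, so the guarantees cannot be extended from the optimal cost to the cost of the computed decision. A simpler example shows that convexity cannot be dropped (Proposition 2).

### 1.2. Related Works

CLTs for optimal values usually combine a functional limit theorem with the delta method (Shapiro 1991). This is the route of Wang and Zhang (2025), and of recent extensions to nonsmooth objectives (Nguyen et al. 2026) and to compact sets of controls (Aronna et al. 2026). It is unavailable here, because even the uniform law of large numbers fails in our example.

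Two kinds of dimension-free bounds are known. Guigues et al. (2017) gave confidence bounds of order $N^{-1/2}$ for convex optimal values. That is the order of the standard error, so such bounds yield neither a CLT nor exact coverage. Stability arguments give order $1/N$ when each scenario cost is strongly convex (Bousquet and Elisseeff 2002, Shalev-Shwartz et al. 2009). They also prove that the solution generalizes, which is false under our assumptions. We know of no earlier dimension-free CLT that needs curvature of the expected cost only, even without covariates.

Overfitting by convex empirical minimizers was exhibited by Shalev-Shwartz et al. (2009), Feldman (2016), and Burla and Livni (2026), the last two in dimension linear in the sample size. Carmon et al. (2024) determined the sample complexity up to logarithms, and we borrow their decomposition of the cost for the low-dimensional half of Theorem 4. Overfitting itself is therefore not new. What our example adds is quadratic growth in every direction together with the largest possible optimism. It uses the tensor representation of a product of kernels (Aronszajn 1950). Our tail bound uses the conditioning argument of Marton (1986).

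### 1.3. Notation and Organization

Norms are Euclidean, $[M]=\{1,\dots,M\}$, and $a^\pm=\max(\pm a,0)$. The standard normal distribution function is $\Phi$. Limits are taken as $n\to\infty$, and no implied constant depends on $d_z$.

Section 2 sets up the problem. Section 3 gives the dimension-free theory, Section 4 gives the examples, and Section 5 concludes. All proofs are in the supplemental material.

## 2. Problem Formulation

Fix a context $x_0\in\mathbb R^{d_x}$ and write $f(z,x)=\mathbb E[F(z;Y)\mid X=x]$. The CSO problem is to minimize $f(z):=f(z,x_0)$ over $\mathcal Z\subset\mathbb R^{d_z}$. Let $z^*$ be its solution and $f^*$ its value. The data $(x_i,y_i)$, $i\in[n]$, are i.i.d. copies of $(X,Y)$. The dimension $d_z$, the set $\mathcal Z$, the cost $F$ and the law of $(X,Y)$ may all change with $n$.

### 2.1. The wSAA Estimator and Its Optimism

For a kernel $K\ge0$ and bandwidth $h_n$, let $K_i=K((x_i-x_0)/h_n)$ and $w_i=K_i/\sum_jK_j$, with $w_i=1/n$ if the sum is zero. Define
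$$\hat f_n(z)=\sum_iw_iF(z;y_i),\qquad \hat\sigma_n^2(z)=\sum_iw_i\big(F(z;y_i)-\hat f_n(z)\big)^2 .$$
Let $\hat z_n$ minimize $\hat f_n$ over $\mathcal Z$. The optimism is
$$\mathsf O_n=\hat f_n(z^*)-\hat f_n(\hat z_n)\ \ge0 .$$
For any solver output $\tilde z_n\in\mathcal Z$,
$$\hat f_n(\tilde z_n)-f^*=\underbrace{\hat f_n(\tilde z_n)-\hat f_n(\hat z_n)}_{\text{optimization error}}\;-\;\mathsf O_n\;+\;\underbrace{\hat f_n(z^*)-f^*}_{\text{scalar regression error}} . \tag{1}$$
The last term involves one fixed decision, so the statistical effect of dimension lies entirely in $\mathsf O_n$.

Let $\mu_1=\mathbb EK_1$ and $\mu_2=\mathbb EK_1^2$. We define the effective sample size, the normalized total weight, and the smoothing bias by
$$N=\frac{n\mu_1^2}{\mu_2}\le n,\qquad T=\frac{\sum_iK_i}{n\mu_1},\qquad \epsilon_n=2\sup_{z\in\mathcal Z}\Big|\frac{\mathbb E[K_1F(z;y_1)]}{\mu_1}-f(z)\Big| .$$
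For the uniform kernel, $N$ is the expected number of observations in the window $\|x-x_0\|\le h_n$. Ordinary sample average approximation corresponds to $K_i\equiv1$, $N=n$ and $\epsilon_n=0$.

### 2.2. Basic Assumptions

The quantities $L,D,\varphi,C_0,\gamma,d_x,K,h_0,\delta$ below do not depend on $n$.

**Assumption 1 (Regularity).** $\mathcal Z$ is convex and compact. For every $y$, $F(\cdot;y)$ is convex and $L$-Lipschitz on $\mathcal Z$.

**Assumption 2 (Separation).** For all $z\in\mathcal Z$, we have $\|z-z^*\|\le D$ and $f(z)-f^*\ge\varphi(\|z-z^*\|^2)$. Here $\varphi$ is convex on $[0,D^2]$, $\varphi(0)=0$, and $\varphi>0$ elsewhere.

**Assumption 3 (Smoothness).** The following hold on $\mathbb R^{d_x}$, or on a fixed neighborhood of $x_0$ if $K$ has bounded support.

(i) The density $p$ of $X$ and the functions $f(z,\cdot)$ have continuous derivatives of orders 0 to 2 bounded by $C_0$, and $p(x_0)\ge1/C_0$.

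(ii) $\mathbb E[|F(z^*;Y)|^{2+\gamma}\mid X=x]\le C_0$ for some $\gamma>0$.

(iii) $\mathrm{Var}(F(z^*;Y)\mid X=x)$ is $C_0$-Lipschitz in $x$, and its value $\sigma^2$ at $x_0$ is at least $1/C_0$.

**Assumption 4 (Kernel and Bandwidth).** $K$ is a bounded symmetric probability density with finite second moment, and $h_n=h_0n^{-\delta}$ with $1/(d_x+4)<\delta<1/d_x$.

Convexity is the main addition to the conditions of Wang and Zhang. Their three examples of convergent solvers also rely on it.

Assumption 2 is uniqueness of $z^*$, made uniform in $n$. Indeed, if $f(z)-f^*\ge\omega(\|z-z^*\|)$ for a nondecreasing $\omega$ that is positive on $(0,D]$, we may take $\varphi(R)=D^{-2}\int_0^R\omega(\sqrt t)\,dt$. The case $\varphi(R)=\lambda R$ is called *quadratic growth*.

Assumptions 3 and 4 are the usual conditions for undersmoothed kernel regression. A second-order Taylor expansion gives
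$$\mu_1\asymp\mu_2\asymp \frac Nn,\qquad N\sim \frac{nh_n^{d_x}p(x_0)}{\int K^2}\to\infty,\qquad \epsilon_n=O(h_n^2)=o(N^{-1/2}). \tag{2}$$
The law of large numbers and Lyapunov's CLT, applied to the scalar responses $F(z^*;y_i)$, give
$$T\xrightarrow{p}1,\quad N\sum_iw_i^2\xrightarrow{p}1,\quad \frac{\hat\sigma_n(z^*)}{\sigma}\xrightarrow{p}1,\quad \frac{\sqrt N(\hat f_n(z^*)-f^*)}{\sigma}\Rightarrow\mathcal N(0,1). \tag{3}$$

**Example 1.** Let $F$ be the average newsvendor cost of $d_z$ products, with unit costs $c_u$ and $c_o$. The order quantities $\sqrt{d_z}\,z_j$ lie in $[0,1]$ and satisfy any closed convex joint constraints. Suppose each marginal demand density given $x_0$ is at least $c$ on $[0,1]$. Then Assumptions 1 and 2 hold with $L=\max(c_u,c_o)$, $D=1$ and $\lambda=c(c_u+c_o)/2$, for every $d_z$. The lower bound on $\sigma^2$ asks that risk not diversify away across products.

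## 3. Dimension-free Uncertainty Quantification

We first bound the optimism (Section 3.1). We then turn to confidence intervals computed from inexact solutions (Section 3.2).

### 3.1. Idealized Case: Exact Solutions

We cannot hope to control $\hat z_n$ itself, so we study its conditional means. Reveal the observations one at a time, and let $R_k$ be the mean squared distance from $z^*$ to the conditional mean of $\hat z_n$ after $k$ observations.

By symmetry, $\hat z_n$ has the same expected advantage $B$ over $z^*$ on every observation. By convexity, its conditional mean keeps that advantage on each observation already revealed. On the next observation, which is still fresh, the conditional mean has a disadvantage of at least $\varphi(R_k)$. It must therefore move far enough to close this gap when that observation arrives.

In the time scale $t=k/n$, the argument reads $R'(t)\ge N(B+\varphi(R))^2/L^2$. Since $R$ cannot exceed $D^2$ before time 1, $B$ must be small.

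**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $B=\mathbb E[T\mathsf O_n]-\epsilon_n$. If $B>0$, then*
$$N\le L^2\int_0^{D^2}\frac{dR}{(B+\varphi(R))^2}+2\log\Big(1+\frac{LD}{B}\Big). \tag{4}$$
*Consequently, as $N\to\infty$, the following hold uniformly in $d_z$.*

*(i) $\mathbb E\,\mathsf O_n\le(1+o(1))\epsilon_n+o(N^{-1/2})$.*

*(ii) If $\varphi(R)=\lambda R$, then $\displaystyle \mathbb E\,\mathsf O_n\le(1+o(1))\Big(\epsilon_n+\frac{L^2}{\lambda N}\Big)$.*

*(iii) If $\varphi(R)=\lambda R^{\nu/2}$ with $\nu>2$, then $\mathbb E\,\mathsf O_n=O(\epsilon_n+N^{-\nu/(2\nu-2)})$.*

Dropping $\varphi$ from (4) gives the known order $LD/\sqrt N$. Part (i) says that any uniform separation, however weak, improves on that order. Under quadratic growth, large values of the optimism are also exponentially rare.

**Proposition 1.** *Suppose Assumptions 1–4 hold with $\varphi(R)=\lambda R$. There is a constant $C$, independent of $d_z$, such that for all large $n$ and all $t\ge1$,*
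$$\mathbb P(\mathsf O_n>2\epsilon_n+Ct/N)\le2e^{-t}.$$

Taking $t=\log N$ gives a rate of normal approximation. The Kolmogorov distance of $\sqrt N(\hat f_n(\hat z_n)-f^*)/\sigma$ from $\mathcal N(0,1)$ exceeds that of the scalar statistic in (3) by at most $O(\sqrt Nh_n^2+N^{-1/2}\log N)$.

### 3.2. Confidence Intervals with Computational Constraints

The interval of Wang and Zhang is
$$\widehat{\mathsf{CI}}^{\,\alpha}_n=\Big[\hat f_n(\tilde z_n)\mp\Phi^{-1}(1-\alpha/2)\,\hat\sigma_n(\tilde z_n)\big(\textstyle\sum_iw_i^2\big)^{1/2}\Big]. \tag{5}$$
Theorem 1 controls its center. Its width needs a separate argument, because $\tilde z_n$ may be far from $z^*$. We show that the set of approximate solutions is nevertheless thin in each *fixed* direction. This prevents an approximate solution from doing much better than $z^*$ on a typical observation. Since it does about as well on average, it cannot do much worse on a typical observation either.

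**Theorem 2.** *Suppose Assumptions 1–4 hold, with $d_z$ arbitrary. Let $\tilde z_n\in\mathcal Z$ have optimization error $o_{\mathbb P}(N^{-1/2})$. Then*
$$\frac{\sqrt N(\hat f_n(\tilde z_n)-f^*)}{\sigma}\Rightarrow\mathcal N(0,1),\qquad \sum_iw_i\,|F(\tilde z_n;y_i)-F(z^*;y_i)|\xrightarrow{p}0,$$
*and $\mathbb P(f^*\in\widehat{\mathsf{CI}}^{\,\alpha}_n)\to1-\alpha$.*

Now let a budget $\Gamma\sim nm$ be divided between $n$ observations and $m$ iterations, with one evaluation of a cost and its subgradient as the unit. Since $N\asymp n^{1-\delta d_x}$, each case below has optimization error $o(N^{-1/2})$.

**Corollary 1.** *Under Assumptions 1–4, the conclusions of Theorem 2 hold as $\Gamma\to\infty$ in the following cases, where $C$, $\beta>0$ and $\theta\in(0,1)$ are fixed.*

*(i) The optimization error is at most $Cm^{-\beta}$, and $m\asymp\Gamma^\kappa$ with $\frac{1-\delta d_x}{1-\delta d_x+2\beta}<\kappa<1$.*

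*(ii) The optimization error is at most $C\theta^m$, and either $m\sim\kappa\log\Gamma$ with $\kappa>\frac{1-\delta d_x}{2\log(1/\theta)}$, or $m\asymp\Gamma^\kappa$ with $0<\kappa<1$.*

These are the thresholds of Wang and Zhang, taken strictly; we make no claim at equality. The projected subgradient method with averaging satisfies (i) with $\beta=1/2$ in every dimension.

## 4. Limits of Improvement

In this section $K$ is the uniform kernel, $h_n$ satisfies Assumption 4, and the law of $X$ is fixed and satisfies Assumption 3. We take $Y$ independent of $X$, so that $\epsilon_n=0$.

### 4.1. An Extremal Problem

Theorem 1 might appear wasteful. For the scalar cost $\lambda z^2\pm Lz$ with a random sign, the mean optimism is about $L^2/(4\lambda N)$, a quarter of our bound.

The proof suggests how to do worse. Equality requires the conditional mean of the solution to move faster and faster as the data are revealed. The solution must therefore depend on interactions of high order among the observations. We give the decision one coordinate for each subset of possible outcomes, and choose the scale of these coordinates so that the differential inequality becomes an equality. The main work is to prove quadratic growth at every feasible point. A random projection then makes the dimension polynomial.

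**Theorem 3.** *Fix $L,\lambda>0$ and $\eta\in(0,1)$. For all large $n$, there is a problem with $d_z\le N^{10}$ that satisfies Assumptions 1–3 with $\varphi(R)=\lambda R$, $D=L/\lambda$ and a fixed $C_0$, and has the following property. With probability tending to one, the wSAA solution $\hat z_n$ is unique, and*
$$\mathsf O_n\ge(1-\eta)\frac{L^2}{\lambda N},\qquad f(\hat z_n)-f^*\ge\frac{\eta^2L^2}{150\lambda}.$$

For these problems, the interval (5) computed at $\hat z_n$ covers $f^*$ with probability tending to $1-\alpha$. It covers the true cost $f(\hat z_n)$ of the computed decision with probability tending to zero.

### 4.2. The Price of Dimension

Let $\mathsf W_n(d)$ be the supremum of $\mathbb E\,\mathsf O_n$ over problems with $d_z\le d$ that satisfy Assumptions 1 and 2 with $\varphi(R)=\lambda R$ and $D=L/\lambda$. This value of $D$ is no restriction, since $\lambda\|z-z^*\|^2\le L\|z-z^*\|$.

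**Theorem 4.** *In the setting of this section,*
$$N\,\mathsf W_n(d)\to\begin{cases}L^2/(4\lambda), & \text{if } 1\le d=o(\sqrt N/\log N),\\ L^2/\lambda, & \text{if } d\ge N^{10}.\end{cases}$$

The bounded price is due to convexity of the individual costs. Convexity of their expectation is not enough.

**Proposition 2.** *If $d_z/\sqrt N\to\infty$, there are problems with $f(z)=\|z\|^2+1/2$ that satisfy Assumptions 1–3 except for convexity of $F(\cdot;y)$, and for which the coverage of (5) at $\hat z_n$ tends to zero.*

Table 1 collects the results.

**Table 1. Optimism and Coverage in the Setting of Section 4**

| Costs | Growth | $d_z$ | Worst-case mean optimism | Coverage of $f^*$ |
|---|---|---|---|---|
| Convex | Any fixed $\varphi$ | Arbitrary | $o(N^{-1/2})$ | Tends to $1-\alpha$ |
| Convex | Quadratic | $o(\sqrt N/\log N)$ | $\sim L^2/(4\lambda N)$ | Tends to $1-\alpha$ |
| Convex | Quadratic | $\ge N^{10}$ | $\sim L^2/(\lambda N)$ | Tends to $1-\alpha$ |
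| Nonconvex | Quadratic | $\gg\sqrt N$ | $\gg N^{-1/2}$ | Can tend to 0 |

## 5. Conclusions

For convex Lipschitz costs with a uniformly separated optimum, the normal confidence interval for the optimal conditional cost needs no restriction on the number of decision variables. Over-optimizing can produce a poor decision in high dimension, but it does not invalidate the interval. Under quadratic growth and the uniform kernel, unrestricted dimension multiplies the worst-case mean optimism by four.

We have not determined where between $\sqrt N/\log N$ and $N^{10}$ the constant changes. Nor have we determined the exact constant for other kernels, for which Theorem 1 remains an upper bound.

---

# Supplemental Material

## EC.1. Omitted Proofs

Translate so that $z^*=0$, and write $\ell_i(z)=F(z;y_i)-F(0;y_i)$. Then $|\ell_i|\le LD$, $\mathsf O_n\le LD$, and
$$T\mathsf O_n=\max_{z\in\mathcal Z}\ \frac{-1}{n\mu_1}\sum_iK_i\ell_i(z).$$
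When a convex problem has several solutions, we select the one of least norm. This selection is measurable, and it is invariant under permutations of the data whenever the problem is.

We extend $F(\cdot;y)$ to $\mathbb R^{d_z}$ by $\min_{z'\in\mathcal Z}\{F(z';y)+L\|z-z'\|\}$. The extension is convex and $L$-Lipschitz, so it has subgradients of norm at most $L$ everywhere.

We use the following inequality of Maurer (2003). For independent $\xi_i\ge0$ and $t>0$,
$$\mathbb P\Big(\sum_i\xi_i\le\sum_i\mathbb E\xi_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_i\mathbb E\xi_i^2}\Big). \tag{EC.1}$$
In particular, $\mathbb P(T\le1-t)\le e^{-Nt^2/2}$.

### EC.1.1. Proof of Theorem 1

#### A Technical Lemma

**Lemma EC.1.** *Suppose Assumptions 1 and 2 hold. Let $Z\in\mathcal Z$ be a measurable, permutation-invariant function of the data. Let $Z_k$ be its conditional mean given the first $k$ observations, and put $R_k=\mathbb E\|Z_k\|^2$ and $b=-\mathbb E[K_1\ell_1(Z)]/\mu_1$. Then $R_0\le\dots\le R_n\le D^2$, and for every $k\in[n]$,*
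$$b-\epsilon_n+\varphi(R_{k-1})\le \frac{L\sqrt{\mu_2}}{\mu_1}\sqrt{R_k-R_{k-1}} .$$

*Proof.* The sequence $(Z_k)$ is a martingale with values in $\mathcal Z$. Hence $R_k\le D^2$ and $R_k-R_{k-1}=\mathbb E\|Z_k-Z_{k-1}\|^2$. Use in turn permutation invariance, Jensen's inequality given the first $k$ observations, and the Lipschitz property:
$$-\mu_1b=\mathbb E[K_k\ell_k(Z)]\ge\mathbb E[K_k\ell_k(Z_k)]\ge\mathbb E[K_k\ell_k(Z_{k-1})]-L\,\mathbb E\big[K_k\|Z_k-Z_{k-1}\|\big]. \tag{EC.2}$$
Observation $k$ is independent of $Z_{k-1}$. By the definition of $\epsilon_n$, Assumption 2, and convexity of $\varphi$,
$$\mathbb E[K_k\ell_k(Z_{k-1})]\ge\mu_1\big(\mathbb Ef(Z_{k-1})-f^*-\epsilon_n\big)\ge\mu_1\big(\varphi(R_{k-1})-\epsilon_n\big).$$
By Cauchy–Schwarz, the last expectation in (EC.2) is at most $\sqrt{\mu_2(R_k-R_{k-1})}$. ∎

#### Completing Proof of Theorem 1

Apply the lemma to $Z=\hat z_n$, for which $b-\epsilon_n=B$. Suppose $B>0$ and put $\psi_k=B+\varphi(R_k)$. The lemma gives $L^2(R_k-R_{k-1})\ge(N/n)\psi_{k-1}^2$. Since $\varphi$ is increasing and $x^{-2}\ge1-2\log x$,
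$$L^2\int_{R_{k-1}}^{R_k}\frac{dR}{(B+\varphi(R))^2}\ge\frac Nn\,\frac{\psi_{k-1}^2}{\psi_k^2}\ge\frac Nn\Big(1-2\log\frac{\psi_k}{\psi_{k-1}}\Big). \tag{EC.3}$$
We have $\psi_0\ge B$ and $\psi_n\le B+\mathbb Ef(Z)-f^*\le B+LD$. Summing over $k$ and using $N\le n$ proves (4).

Splitting on the event $T>1-N^{-1/4}$ gives
$$\mathbb E\,\mathsf O_n\le\frac{B+\epsilon_n}{1-N^{-1/4}}+LDe^{-\sqrt N/2}.$$
It therefore suffices to bound $B$. We may assume $B\ge N^{-2}$, so the logarithm in (4) is $O(\log N)$.

**Part (i).** Fix $c>0$. If $B\ge cN^{-1/2}$, then dividing (4) by $N$ gives
$$1\le L^2\int_0^{D^2}\big(c+\sqrt N\varphi(R)\big)^{-2}dR+O\Big(\frac{\log N}N\Big).$$
The right side tends to zero by dominated convergence. Thus $B<cN^{-1/2}$ for all large $N$.

**Part (ii).** The integral in (4) is at most $1/(\lambda B)$. Hence $B\le L^2/\{\lambda(N-O(\log N))\}$.

**Part (iii).** The integral is at most $B^{-2}(B/\lambda)^{2/\nu}\int_0^\infty(1+u^{\nu/2})^{-2}du$. Hence $B^{2-2/\nu}=O(1/N)$. ∎

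### EC.1.2. Proof of Proposition 1

Since $\mathsf O_n\le LD$, we may assume $t\le N/8$, so that $\mathbb P(T\le1/2)\le e^{-t}$. It suffices to show that $\mathcal E=\{T\mathsf O_n>\epsilon_n+At/N\}$ has probability at most $e^{-t}$ for a large constant $A$.

Suppose not, and let $Q=\mathbb P(\cdot\mid\mathcal E)$. The observations are exchangeable under $Q$. Define $Z_k$ and $R_k$ from $Z=\hat z_n$ as before, but under $Q$. Then (EC.2) holds under $Q$, with $b=\mathbb E_Q[T\mathsf O_n]>\epsilon_n+At/N$.

Let $Q_k$ be the law of the first $k$ observations under $Q$. Let $Q_k'$ be the product of $Q_{k-1}$ and the law of $(X,Y)$. By the chain rule, the divergences $H_k=\mathrm{KL}(Q_k\|Q'_k)$ sum to $\log(1/\mathbb P(\mathcal E))<t$. So at least $n/2$ indices satisfy $H_k\le2t/n$. Fix such an index $k$.

For bounded $g$,
$$|\mathbb E_{Q_k}g-\mathbb E_{Q_k'}g|\le2\sqrt{H_k\,\mathbb E_{Q_k'}g^2}+H_k\|g\|_\infty .$$
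This follows from the identity $q-q'=2\sqrt{q'}(\sqrt q-\sqrt{q'})+(\sqrt q-\sqrt{q'})^2$ for the two densities, together with $\int(\sqrt q-\sqrt{q'})^2\le H_k$.

Taking $g=K_k^2$ and using (2) gives $\mathbb E_QK_k^2=O(N/n)$. Next take $g=K_k\ell_k(Z_{k-1})$. Its mean under $Q_k'$ is at least $\mu_1(\lambda R_{k-1}-\epsilon_n)$, and its second moment is at most $\mu_2L^2R_{k-1}$. Therefore
$$\frac{\mathbb E_Qg}{\mu_1}\ge\lambda R_{k-1}-\epsilon_n-O\Big(\sqrt{R_{k-1}t/N}+t/N\Big)\ge\frac\lambda2R_{k-1}-\epsilon_n-\frac{C_1t}N .$$
Inserting both bounds in (EC.2) yields
$$\frac{(A-C_1)t}{N}+\frac\lambda2R_{k-1}\le C_2\sqrt{\frac nN(R_k-R_{k-1})},$$
where $C_1$ and $C_2$ do not depend on $A$, $t$ or $d_z$.

For $A\ge C_1+1$, sum the analogue of (EC.3) over these indices. The omitted integrals and logarithms are nonnegative, so
$$\frac N2\le\frac{2C_2^2N}{\lambda(A-C_1)}+O(\log N).$$
This is false when $A$ and $n$ are large. ∎

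### EC.1.3. Proof of Theorem 2

The CLT follows from (1), (2), (3) and Theorem 1(i). For the second claim, define
$$\mathcal S=\Big\{z\in\mathcal Z:\sum_{i\ge1}K_i\ell_i(z)\le \frac{n\mu_1}{\sqrt N}\Big\},\qquad \mathcal S'=\Big\{z\in\mathcal Z:\sum_{i\ge2}K_i\ell_i(z)\le(n-1)\mu_1\tau_n\Big\},$$
where $(n-1)\mu_1\tau_n=n\mu_1/\sqrt N+\|K\|_\infty LD$. Then $\tau_n\to0$, $0\in\mathcal S\subset\mathcal S'$, and $\mathbb P(\tilde z_n\in\mathcal S)\to1$.

Fix a unit vector $u$ and let $Z$ maximize $\langle u,\cdot\rangle$ over $\mathcal S'$. Apply Lemma EC.1 to $Z$ and observations $2,\dots,n$. Here $b\ge-\tau_n$, and some increment $R_k-R_{k-1}$ is at most $D^2/(n-1)$. Since $R_{k-1}\ge R_0=\|\mathbb EZ\|^2$,
$$\varphi(\|\mathbb EZ\|^2)\le\tau_n+\epsilon_n+LD\sqrt{2/N}\to0 .$$
Hence there is a sequence $\rho_n\to0$, not depending on $u$, such that
$$\mathbb E\max_{z\in\mathcal S'}\langle u,z\rangle=\langle u,\mathbb EZ\rangle\le\rho_n .$$

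Now condition on the first observation, which is independent of $\mathcal S'$. Let $g$ be a subgradient of $\ell_1$ at $0$. Then $\ell_1(z)^-\le\langle-g,z\rangle^+$ and $\|g\|\le L$. Since $0\in\mathcal S'$ and $\mathcal S\subset\mathcal S'$, we obtain $\mathbb E[K_1\sup_{\mathcal S}\ell_1^-]\le\mu_1L\rho_n$. By symmetry and the identity $|\ell_i|=\ell_i+2\ell_i^-$,
$$\mathbb E\sup_{z\in\mathcal S}\frac1{n\mu_1}\sum_iK_i|\ell_i(z)|\le N^{-1/2}+2L\rho_n\to0 .$$
As $T\xrightarrow{p}1$, this proves the second claim.

Finally, the triangle inequality for weighted standard deviations gives
$$|\hat\sigma_n(\tilde z_n)-\hat\sigma_n(0)|^2\le\sum_iw_i\ell_i(\tilde z_n)^2\le LD\sum_iw_i|\ell_i(\tilde z_n)|\xrightarrow{p}0 .$$
The coverage statement follows from (3) and Slutsky's theorem. ∎

### EC.1.4. Proof of Theorem 3

Put $r=\eta/7$, $s=\lceil N+N^{2/3}\rceil$ and $M=\lceil N^4\rceil$. Define
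$$a_s=r^2,\qquad a_{k-1}=a_k-a_k^2\quad(1\le k\le s).$$
Then $1/a_{k-1}-1/a_k=1/(1-a_k)$. This is at least 1, so $a_{s-j}\le1/(j+1)$. Substituting this bound back gives $1/a_0=s+O(\log s)$, and thus
$$Na_0\to1. \tag{EC.4}$$

#### Two Technical Lemmas

**Lemma EC.2.** *There are $c_0,\dots,c_s\ge0$ such that $a_k=\sum_jc_j\binom kj$ for $0\le k\le s$.*

*Proof.* The identities determine the $c_j$ uniquely, and $c_0=a_0>0$. Call a sequence on $\{0,\dots,J\}$ *positive* if it is a nonnegative combination of the sequences $k\mapsto\binom kj$ with $j\le J$.

Positive sequences form a closed convex cone. The cone is also closed under products: counting pairs of subsets by their union writes $\binom ki\binom kj$ as a nonnegative combination of the $\binom kl$, and terms with $l>J$ vanish.

Inverting the recursion gives $a_{k+1}=\Psi(a_k)$, where $\Psi(t)=(1-\sqrt{1-4t})/2$. This is a power series with nonnegative coefficients that converges on $[0,1/4]$. So if $J<s$ and $(a_k)_{k\le J}$ is positive, then so is
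$$(a_{k+1}-a_k)_{k\le J}=(\Psi(a_k)^2)_{k\le J}.$$
By Pascal's rule, its coefficients are $c_1,\dots,c_{J+1}$. Induction on $J$ completes the proof. ∎

Let $\mathcal H$ be the Euclidean space with orthonormal basis $e_I$, indexed by the sets $I\subset[M]$ with $1\le|I|\le s$. From now on, $S$ and $S'$ denote subsets of $[M]$ of size $s$. Define
$$v_S=\sum_{\emptyset\ne I\subset S}\sqrt{c_{|I|}}\;e_I,\qquad\text{so that}\qquad\langle v_S,v_{S'}\rangle=a_{|S\cap S'|}-a_0 .$$
In particular, $\|v_S\|^2=r^2-a_0$.

**Lemma EC.3.** *For every $u\in\mathcal H$, there are $P_1,\dots,P_M\in\mathcal H$ such that $\|P_j\|\le1$, $\|M^{-1}\sum_jP_j\|\le\sqrt{s/M}$, and*
$$\langle2u-P_j,\,v_S\rangle\le\|u\|^2-a_0\qquad\text{whenever }j\in S .$$

*Proof.* For $v\in\mathcal H$, write $\bar v=(\sqrt{a_0},v)\in\mathbb R\oplus\mathcal H$. Let $v_S^j$ be the projection of $v_S$ on $\mathcal H_j=\mathrm{span}\{e_I:j\in I\}$. If $j\in S\cap S'$ and $k=|S\cap S'|$, then
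$$\langle v_S^j,v_{S'}^j\rangle=a_k-a_{k-1}=a_k^2=\langle\bar v_S\otimes\bar v_S,\ \bar v_{S'}\otimes\bar v_{S'}\rangle .$$
Thus the assignment $\bar v_S\otimes\bar v_S\mapsto v_S^j$, for $S\ni j$, extends to a linear isometry from the span of these tensors into $\mathcal H_j$. Extend it by zero on the orthogonal complement, and call the resulting map $U_j$.

Set $P_j=U_j(\bar u\otimes\bar u)/\|\bar u\|^2$. Then $P_j\in\mathcal H_j$ and $\|P_j\|\le1$. For $S\ni j$,
$$\langle P_j,v_S\rangle=\langle P_j,v_S^j\rangle=\frac{\langle\bar u,\bar v_S\rangle^2}{\|\bar u\|^2}\ge2\langle\bar u,\bar v_S\rangle-\|\bar u\|^2=a_0+2\langle u,v_S\rangle-\|u\|^2 .$$
Each coordinate $I$ is nonzero in at most $s$ of the vectors $P_j$. By Cauchy–Schwarz, $\|\sum_jP_j\|^2\le s\sum_j\|P_j\|^2\le sM$. ∎

#### Completing Proof of Theorem 3

**The feasible set.** The Johnson–Lindenstrauss (1984) lemma maps any $J$ vectors of norm at most 1 linearly into $O(\zeta^{-2}\log J)$ dimensions, changing every inner product by at most $\zeta$. Apply it with $\zeta=N^{-4.2}$ to the coordinates $|I|\ge2$ of the at most $M^s$ vectors $v_S$. Keep the $M$ singleton coordinates unchanged. This gives a linear map $\Pi$ into dimension $M+O(N^{9.4}\log N)\le N^{10}$.

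Let $\mathcal U$ be the convex hull of $0$ and the $v_S$. Put $\mathcal Z=\Pi\,\mathcal U$ and $z_S=\Pi v_S$. By bilinearity, $\Pi$ changes inner products on $\mathcal U$ by at most $\zeta$, and hence distances by at most $2\sqrt\zeta$. For large $n$, $\|z_S\|\le r$ and $\|z_S\|\to r$ uniformly in $S$.

Write $z[j]$ for the singleton coordinates. Since $c_1=a_1-a_0=a_1^2$, we have $z_S[j]=a_1\mathbf 1\{j\in S\}$.

**The cost.** For $j\in[M]$, let $F_0(z;j)=\max\{F_1(z;j),F_2(z;j)\}$, where
$$F_1(z;j)=\min_{\theta}\Big\{(1+2r)\Big\|z-\sum_{S\ni j}\theta_Sz_S\Big\|-a_0\sum_{S\ni j}\theta_S\Big\},$$
$$F_2(z;j)=(1+2r)\Big(\frac1M\sum_{l}z[l]-z[j]\Big)+a_0\|z\| .$$
The minimum is over $\theta_S\ge0$ with $\sum_{S\ni j}\theta_S\le1$. Both functions are convex and $(1+2r+a_0)$-Lipschitz.

We have $F_1\ge-a_0$ everywhere, and $F_1(0;j)\le0=F_2(0;j)$. If $j\in S$, then $F_1(z_S;j)=-a_0$, and for large $n$,
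$$F_2(z_S;j)\le-(1+2r)(1-s/M)a_1+ra_0\le-a_0 .$$
Therefore
$$F_0(0;j)=0,\qquad F_0\ge-a_0,\qquad F_0(z_S;j)=-a_0\ \text{ for }j\in S. \tag{EC.5}$$

**Quadratic growth.** Let $f_0=M^{-1}\sum_jF_0(\cdot;j)$. The average of $F_2(z;j)$ over $j$ is $a_0\|z\|$. So $f_0(z)\ge\|z\|^2$ when $\|z\|\le a_0$.

For the remaining points, write $z=\Pi u$ with $u\in\mathcal U$. Take $P_j$ from Lemma EC.3 and put $g_j=2u-P_j$, so that $\|g_j\|\le1+2r\le2$. For any feasible $\theta$ with total mass $t$, the expression minimized in $F_1$ is at least
$$\Big\langle g_j,\,u-\sum_{S\ni j}\theta_Sv_S\Big\rangle-4\sqrt\zeta-a_0t\ \ge\ \langle g_j,u\rangle-t\|u\|^2-4\sqrt\zeta\ \ge\ \|u\|^2-\langle P_j,u\rangle-4\sqrt\zeta .$$
Averaging over $j$ gives
$$f_0(z)\ge\|u\|^2-\sqrt{s/M}\,\|u\|-4\sqrt\zeta .$$
Here $\|z\|>a_0\sim1/N$, whereas $\sqrt{s/M}=O(N^{-1.5})$ and $\sqrt\zeta=N^{-2.1}$. Also $\|u\|=(1+o(1))\|z\|$. Hence $f_0(z)\ge(1-o(1))\|z\|^2$ uniformly on $\mathcal Z$.

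**Breaking ties.** Let $G(\cdot;j)$ be the linear function
$$G(z;j)=\frac1{a_1}\Big(2\sum_lz[l]-2s\,z[j]-\sum_l2^{-l}z[l]\Big),$$
so that
$$G(z_S;j)=2s\,\mathbf 1\{j\notin S\}-\sum_{l\in S}2^{-l}.$$
Its average over $j$ is positive at every $z_S$, and hence nonnegative on $\mathcal Z$. Choose $\varepsilon>0$ so small that every $\varepsilon G(\cdot;j)$ is $N^{-1}$-Lipschitz. Let $Y$ be uniform on $(0,1]$, and set
$$F(z;y)=(F_0+\varepsilon G)(z;\lceil My\rceil).$$
For large $n$, this problem has $z^*=0$, Lipschitz constant $L_0=1+3r$, and growth modulus $\lambda_0=1-r$.

**The wSAA solution.** By Chebyshev's inequality, with probability tending to one the window contains between $1$ and $s$ observations. Let $S_0$ be the set of their labels $\lceil My_i\rceil$, and let $\hat G$ be the sample average of $G$ over them.

If $S\not\supset S_0$, then $\hat G(z_S)\ge2-1>0$. If $S\supset S_0$, then $\hat G(z_S)=-\sum_{l\in S}2^{-l}$, and these values are negative and distinct. So $\hat G$ has a unique minimizer on $\mathcal Z$, a point $z_{\hat S}$ with $\hat S\supset S_0$. By (EC.5), this point also minimizes the sample average of $F_0$. Hence $\hat z_n=z_{\hat S}$ is the unique wSAA solution. By (EC.4) and quadratic growth,
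$$\mathsf O_n\ge a_0=\frac{1+o(1)}N,\qquad f(\hat z_n)-f^*\ge(1-o(1))\lambda_0r^2 .$$

**Rescaling.** Multiply decisions by $L\lambda_0/(\lambda L_0)$ and costs by $L^2\lambda_0/(\lambda L_0^2)$. The Lipschitz constant becomes $L$ and the growth modulus becomes $\lambda$. The two claimed bounds follow from
$$\frac{\lambda_0}{L_0^2}>1-7r=1-\eta,\qquad \frac{\lambda_0^2r^2}{L_0^2}\ge\frac{0.36\,\eta^2}{49}>\frac{\eta^2}{150}.$$
Finally, add $y$ to the cost. This changes neither the solutions nor the two bounds. It makes $F(z^*;y)=y$, so Assumption 3 holds with a fixed $C_0$. ∎

### EC.1.5. Proof of Theorem 4

The case $d\ge N^{10}$ follows from Theorem 1(ii) and from Theorem 3 with $\eta\downarrow0$. Now suppose $1\le d=o(\sqrt N/\log N)$.

**Lower bound.** Take $F=\lambda z^2+(L-2\lambda r)\varsigma z$ on $[-r,r]$, where $\varsigma$ is a symmetric random sign and $r$ is small. Let $\bar\varsigma$ be the average sign in the window. With probability tending to one, $\mathsf O_n=(L-2\lambda r)^2\bar\varsigma^2/(4\lambda)$. Since $\sqrt N\bar\varsigma\Rightarrow\mathcal N(0,1)$, Fatou's lemma and $r\downarrow0$ give $\liminf N\mathsf W_n(d)\ge L^2/(4\lambda)$.

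**Upper bound.** For a convex Lipschitz integrand, every subgradient of the expectation is the expectation of a measurable selection of subgradients (Strassen 1965). So there is a selection $g(y)\in\partial F(0;y)$ with $\langle\mathbb Eg,z\rangle\ge0$ on $\mathcal Z$. Following Carmon et al. (2024), write
$$\ell_i(z)=\langle g(y_i)-\mathbb Eg,z\rangle+q_i(z).$$
The remainder $q_i$ is $3L$-Lipschitz, and it satisfies $0\le q_i(z)\le3L\|z\|$ and $\mathbb Eq_i(z)\ge\lambda\|z\|^2$. Put
$$\bar q=\frac1{n\mu_1}\sum_iK_iq_i,\qquad \bar g=\frac1{n\mu_1}\sum_iK_i\big(g(y_i)-\mathbb Eg\big).$$
Since $X$ and $Y$ are independent, $\mathbb E\|\bar g\|^2\le L^2/N$.

Fix $\eta\in(0,1)$. We have $\mathbb Eq_1(z)^2\le3L\|z\|\,\mathbb Eq_1(z)$. So (EC.1) and the inequality $(a+b)^2\ge4ab$ give, for every $z$ and $\tau>0$,
$$\mathbb P\big(\bar q(z)<(1-\eta)\mathbb Eq_1(z)-\tau\|z\|\big)\le e^{-2N\eta\tau/(3L)} .$$
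Take a union bound over an $N^{-2}$-net of $\mathcal Z$ with $e^{O(d\log N)}$ points. For a suitable $\tau=O(d\log N/N)=o(N^{-1/2})$, with probability at least $1-N^{-2}$,
$$\bar q(z)\ge(1-\eta)\lambda\|z\|^2-\tau\|z\|-C(1+T)N^{-2}\qquad\text{for all }z\in\mathcal Z .$$
On this event,
$$T\mathsf O_n\le\frac{(\|\bar g\|+\tau)^2}{4(1-\eta)\lambda}+\frac{C(1+T)}{N^2}.$$
Use $\mathsf O_n\le LD$ off this event and when $T\le1-N^{-1/4}$. Taking expectations gives $\limsup N\mathsf W_n(d)\le L^2/\{4(1-\eta)\lambda\}$. Let $\eta\downarrow0$. ∎

### EC.1.6. Proof of Proposition 2

Let $d=\min(d_z,\lfloor N^{0.6}\rfloor)$ and $\rho=\sqrt{d/N}/16$. Let $\mathcal Z$ be the unit ball of a $d$-dimensional subspace. By comparing volumes, we can choose $2^d$ points $z_j\in\mathcal Z$ of norm at most $\rho$, with mutual distances at least $\rho/2$.

Let $Y$ be uniform on $(0,1]$, and let $\varsigma_j(y)=\pm1$ encode the $j$th binary digit of $y$. Define
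$$F(z;y)=\|z\|^2+y+\sum_j\varsigma_j(y)\big(\rho/4-\|z-z_j\|\big)^+ .$$
At most one summand is nonzero at any point, so $F$ is 3-Lipschitz. Moreover, $f(z)=\|z\|^2+1/2$ and $\sigma^2\to1/12$.

With probability tending to one, the window count lies in $[N/2,2N]$. Given such a count, the window averages $\bar\varsigma_j$ are independent. The binomial moderate deviation estimate gives
$$\mathbb P\big(\bar\varsigma_j\le-\tfrac12\sqrt{d/N}\big)\ge e^{-(1+o(1))d/4}.$$
There are $2^d$ indices, so with probability tending to one this event occurs for some $j$. For that $j$,
$$\hat f_n(\hat z_n)\le\hat f_n(z_j)\le\sum_iw_iy_i-\frac d{256N}=f^*-\frac d{256N}+O_{\mathbb P}(N^{-1/2}).$$
The costs are bounded, so the interval (5) has width $O_{\mathbb P}(N^{-1/2})$. Since $d/\sqrt N\to\infty$, its coverage tends to zero. ∎
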